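# A Separation Theorem for Constrained Adaptive Stabilization of Compact Families of Analytic Accessible Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when one controller can stabilize a nonlinear system with unknown parameters from every point of a prescribed safe set, without violating state or input constraints. The system is control-affine, real analytic in the state, and accessible. Its state is measured and its input set is convex. The parameters range over a known compact set and may enter nonlinearly, in any channel, provided that the dependence is Lipschitz and nonredundant and does not move the target equilibrium. A continuous, time-invariant, finite-dimensional controller that is safe and asymptotically stabilizing from all safe plant states and all controller states is shown to exist if and only if two conditions hold. Each plant must be safely stabilizable when its parameters are known, and one controller must stabilize all the plants in some neighborhood of the target. No matching, triangularity, or growth condition is needed, and the known-parameter controllers need not depend continuously on the parameters. Parameter-dependent feasible sets are also treated. For controllable linear systems with a bounded convex safe set, unconstrained independent inputs, a connected parameter set, and a common local stabilizer, the loss of initial states due to uncertainty can be made arbitrarily small. It can be made zero exactly when the feasible set does not depend on the parameters.

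**Keywords:** Adaptive control, State constraints, Simultaneous stabilization, Nonlinear systems.

## I. Introduction

A constrained adaptive controller must learn about a plant while keeping its state in a safe set. Barrier Lyapunov functions [1] and adaptive barrier conditions [2], [3] give sufficient conditions for doing so. Portella Delgado and Goel [4] propose a constraint-lifting design for second-order systems, whose aim is safety, boundedness, and convergence from the entire safe set. They identify the interaction between estimation and constraint enforcement as the main difficulty. In other settings, safety is known to obstruct adaptation [5]. It is therefore natural to ask when a constrained problem that is solvable with known parameters remains solvable with unknown ones.

Even without constraints, the classical answers need additional structure. Continuous adaptive designs usually assume a linear parameterization and a regular parameter-dependent family of stabilizers. They then use matching or growth conditions [6], an adaptive control Lyapunov function [7], or online adjustment of the adaptation gain [8]. Event-triggered identifiers [9] and switching supervisors [10] relax some of these requirements by leaving the class of continuous controllers. Finite families of linear systems can be stabilized by time-varying feedback [11]. Compact families of stabilizable discrete-time linear systems were recently shown to admit a common dynamic stabilizer with switching logic [12].

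This paper gives a necessary and sufficient condition for constrained nonlinear systems, and makes three contributions. First, for compact families of analytic accessible systems (Assumptions 1 and 2), Theorem 1 shows that constraints and uncertainty separate. The constraints need to be handled only for one known plant at a time, and the uncertainty only near the target. The resulting closed loop is asymptotically stable in all of its states and has a strict Lyapunov function. To the author's knowledge, this equivalence is new even without constraints. Second, for the same families and given a common local stabilizer, Theorem 2 characterizes the compact sets of pairs of initial states and parameters that one controller can serve. Third, for controllable linear systems with convex constraints and the further conditions listed in the abstract, Theorem 3 determines when uncertainty costs no initial states at all.

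Several ingredients have precedents. Alternating between observation and open-loop steering follows Coron [13]. Uniting a local and a global controller is studied in [14], and time sharing among stabilizers in [11]. The probing signal is a universal input in the spirit of [15], and its analysis borrows the roughness argument of [16]. The compression of an experiment into a few numbers follows [17], [18]. The new steps are the gluing of unrelated known-parameter controllers into one continuous family of safe motions, and a clock that keeps the plant safe whatever the controller's memory initially contains.

Section II states the problem. Section III constructs the controller and proves the separation theorem. Section IV treats parameter-dependent feasible sets, Section V gives examples, and Section VI concludes.

## II. Problem Formulation

Consider
$$\dot x=f(x,u,\theta)\triangleq f_0(x,\theta)+\sum_{j=1}^m f_j(x,\theta)u_j,\tag{1}$$
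where $x\in\mathcal S\subset\mathbb R^n$ is measured, $u\in U\subset\mathbb R^m$, and $\theta\in P\subset\mathbb R^N$ is constant and unknown. The target is the origin.

**Assumption 1.** The safe set $\mathcal S$ is open and connected and contains $0$. The set $U$ is closed and convex, contains $0$, and has nonempty interior. The set $P$ is compact. Each $f_j$ is locally Lipschitz on $\mathcal S\times P$, and $f_0(0,\theta)=0$.

**Assumption 2.** For each $\theta$, the vector fields $f_0(\cdot,\theta),\dots,f_m(\cdot,\theta)$ are real analytic and, with their iterated Lie brackets, span $\mathbb R^n$ at every point of $\mathcal S$. Distinct parameters give distinct tuples of vector fields.

**Remark 1.** The cases $\mathcal S=\mathbb R^n$ and $U=\mathbb R^m$ are allowed. Assumption 2 is used only in Appendix A.

A *controller* of order $k$ is a system
$$u=\alpha(x,\xi)\in U,\qquad \dot\xi=\beta(x,\xi),\qquad \xi\in\mathbb R^k,\tag{2}$$
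where $\alpha$ and $\beta$ are continuous on $\mathcal S\times\mathbb R^k$ and locally Lipschitz away from the origin.

It is a *local stabilizer* for $P$ if the origin of (1), (2) is stable uniformly in $\theta\in P$ and attracts a neighborhood independent of $\theta$. Its *basin* is the set of $(x,\xi,\theta)$ whose solutions stay in $\mathcal S\times\mathbb R^k$ for all $t\ge0$ and tend to the origin. It is a *safe stabilizer* for $P$ if its basin is all of $\mathcal S\times\mathbb R^k\times P$. A local stabilizer may be cut off outside any neighborhood of the origin, so its existence does not depend on $\mathcal S$.

A *steering law* for a known $\theta$ is a continuous map $v_\theta:[0,\infty)\times\mathcal S\to U$ such that the trajectories $x(t;y)$, generated from $y$ by the open-loop input $v_\theta(\cdot,y)$, satisfy three conditions. They stay in $\mathcal S$, they tend to $0$ uniformly for $y$ in compact sets, and $\sup_t|x(t;y)|\to0$ as $y\to0$.

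The following case of the converse Lyapunov theorem of [19] is obtained by appending $\dot\theta=0$.

**Fact 1.** Let $\alpha,\beta$ be merely continuous, and let the stability and attraction properties of a local stabilizer hold for all solutions. Then the basin is relatively open. It carries a smooth proper function $V\ge0$ that vanishes exactly on $\{0\}\times P$ and satisfies $\dot V\le -V$. In particular, convergence is uniform on compact subsets of the basin.

Under a local stabilizer, solutions are unique in forward time and hence depend continuously on their data. Thus a safe stabilizer for $\{\theta\}$, started at $\xi=0$, generates a steering law for $\theta$.

## III. Separation of Constraints and Uncertainty

This section first glues the steering laws into one continuous family. It then constructs a controller that selects and executes the correct member of that family.

Fix a local stabilizer $(\alpha_0,\beta_0)$ for $P$, of order $k_0$. After multiplication by a smooth cutoff, it is bounded. Choose $d>0$ such that $\{|x|\le2d,\ |\xi|\le2d\}\times P$ lies in its basin. Let $K_{\rm loc}\subset\mathcal S$ be a compact set containing the resulting plant trajectories, and define
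$$\mathcal N\triangleq\{|x|<d\},\qquad \kappa(s)\triangleq\min\{1,\max\{0,s\}\}.$$
Let $W:\mathcal S\to[0,\infty)$ be smooth and proper, with $W\ge|x|^2$ everywhere and equality for $|x|\le 2d$. This function lifts the constraint, since a bound on $W$ confines $x$ to a compact subset of $\mathcal S$.

### A. Open-Loop Plans

A *plan* on $Q\subset\mathcal S\times P$ assigns to each $q=(y,\theta)\in Q$ a duration $T(q)\ge0$ and a measurable input $v(\cdot;q):\mathbb R\to U$ vanishing outside $(0,T(q))$, such that:

1. $T$ is continuous, and $q\mapsto v(\cdot;q)$ is continuous in $L^1$ and locally bounded in $L^\infty$;
2. the trajectory of plant $\theta$ from $y$ stays in $\mathcal S$ on $[0,T(q)]$ and ends in $\mathcal N$;
3. for some $\epsilon>0$, called the *idle radius*, $T(q)=0$ whenever $|y|\le\epsilon$.

By Gronwall's inequality, the trajectories depend continuously on $q$. Property 1 is preserved by concatenation and by truncation at a continuous time.

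**Proposition III.1.** Let $Q$ be closed in $\mathcal S\times P$. Suppose that two locally finite families $\{O_i\}$ and $\{O'_j\}$ together cover $Q$, and that each consists of pairwise disjoint, relatively open subsets of $Q$. Suppose that each $O_i$ carries a plan $\pi_i$. Suppose also that, for each $j$, there is a plan $\pi_j'$ on a set $K_j\times P_j\supset O_j'$, where $K_j$ contains $K_{\rm loc}$ and the trajectories of every $\pi_i$ from $O_i\cap O'_j$. Then $Q$ carries a plan.

*Proof.* Choose continuous $w,w':Q\to[0,1]$ with supports in $\bigcup O_i$ and $\bigcup O'_j$, respectively, and with $\max\{w,w'\}=1$. Choose a continuous $\epsilon:Q\to(0,d)$ that, on each $O_j'$, is at most the idle radius of $\pi'_j$.

Consider the local closed loop started at $(y_1,0)$ with $|y_1|\le2d$. By uniform stability and convergence, there are continuous positive functions $\epsilon'$ and $t^*$ on $Q$ such that $|x(t)|\le\epsilon(q)$ whenever $|y_1|\le2\epsilon'(q)$ or $t\ge t^*(q)$.

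For each $q$, concatenate three stages.

- If $q\in O_i$, run $\pi_i$ for the fraction $w(q)$ of its duration. Otherwise skip this stage. Call the resulting state $y_1$.
- Apply the input of the local closed loop from $(y_1,0)$ for the time
$$\kappa(2-|y_1|/d)\,\kappa(|y_1|/\epsilon'(q)-1)\,t^*(q).$$
The resulting state $y_2$ lies in $\{y_1\}\cup K_{\rm loc}$.
- If $q\in O'_j$, then $y_2\in K_j$. Run $\pi'_j$ from $(y_2,\theta)$ for the fraction $w'(q)$ of its duration. Otherwise skip this stage.

Each stage is safe and continuous in $q$. If $w'(q)=1$, the third stage ends in $\mathcal N$. If $w(q)=1$, then $y_1\in\mathcal N$, so $|y_2|\le\epsilon(q)<d$ and the third stage has zero duration.

Finally, the compact set $Q\cap\{|y|\le d\}$ meets finitely many $O_i$ and $O_j'$, and $\epsilon'$ has a positive lower bound on it. Hence all three durations vanish for small $|y|$. ∎

**Proposition III.2.** If every $\theta\in P$ has a steering law, then $\mathcal S\times P$ carries a plan.

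*Proof.* For $0\le\nu\le N$, $s\in\mathbb R^N$, and $h>0$, define
$$P_\nu(s,h)\triangleq\{\theta\in P:|\theta_l-s_l|\le h\text{ for all }l>\nu\}.$$
We show by induction on $\nu$ that, for every compact $K\subset\mathcal S$ and every $s$, the set $K\times P_\nu(s,h)$ carries a plan for some $h>0$.

Let $\nu=0$. If $s\notin P$, the set is empty for small $h$. Otherwise, truncate the steering law of $s$ at the time $T_0\kappa(|y|/\epsilon-1)$. For small $\epsilon$ and large $T_0$, this is a plan on $K\times\{s\}$. Since $K$ is compact and $\mathcal S$ and $\mathcal N$ are open, the same inputs form a plan for all $\theta$ near $s$.

Suppose that the claim holds for $\nu-1$. Apply it with $s_\nu$ replaced by each point of a compact interval containing all values of $\theta_\nu$. By compactness, there are $h>0$ and a partition $t_0<\dots<t_M$ of the interval such that each set
$$K\times\{\theta\in P_\nu(s,h):t_{i-1}\le\theta_\nu\le t_i\}$$
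carries a plan. Let $K'\subset\mathcal S$ be compact and contain $K$, $K_{\rm loc}$, and all trajectories of these plans.

Apply the claim for $\nu-1$ again, now with $K'$ and at the finitely many $t_j$. After $h$ is decreased, the sets
$$K'\times\{\theta\in P_\nu(s,h):|\theta_\nu-t_j|\le h\}$$
are disjoint and carry plans. Proposition III.1 then applies to $Q=K\times P_\nu(s,h)$, with $O_i$ given by $t_{i-1}<\theta_\nu<t_i$ and $O'_j$ by $|\theta_\nu-t_j|<h$. This completes the induction.

The case $\nu=N$ gives a plan on $K\times P$ for every compact $K$. Finally, apply Proposition III.1 to $Q=\mathcal S\times P$ with
$$O_1=\{W<1\},\quad O_i=\{i-1<W<i\}\ (i\ge2),\quad O_j'=\{|W-j|<1/3\}\ (j\ge1).$$
Each $\pi_i$ is taken from a plan on the compact set $\{W\le i\}\times P$, so each $K_j$ can be chosen compact. ∎

**Remark 2.** On a closed $Q$, the input of a plan can be taken jointly continuous in $(t,q)$. Replace it by $h^{-1}\int_{t-h}^tv(s;q)\,ds$, which lies in $U$, and replace $T$ by $T+h\kappa(2|y|/\epsilon-1)$. As $h\to0$, these inputs converge to $v$ in $L^1$, uniformly on compact subsets of $Q$. A sufficiently small continuous $h(q)>0$ therefore gives a plan.

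### B. Controller Synthesis

Let $Q$ be either $\mathcal S\times P$ or a compact subset of it. Suppose that a closed neighborhood $Q'$ of $Q$ in $\mathcal S\times P$ carries a plan, with jointly continuous input by Remark 2.

*1) Lifted time.* Multiply $W$ and the coordinate $\xi$ by large constants. Then $\mathcal N=\{W<b\}$ with $b\ge4$, the plan is idle on $\{W\le4\}$, and $\{W\le b+2,\ |\xi|\le2\}\times P$ lies in the local basin.

Let $r:[0,1]\to U$ be the probing signal of Appendix A. It is continuous and vanishes at both ends. Let $U_0\subset U$ be compact and convex and contain the ranges of $r$ and $\alpha_0$. Choose a smooth $\Lambda:\mathcal S\to[1,\infty)$ so large that $F\triangleq f/\Lambda$ satisfies
$$|\nabla W\cdot F|\le1\ \text{ on }\mathcal S\times U_0\times P,\qquad |\beta_0|/\Lambda\le1.\tag{3}$$
Introduce the lifted time $d\tau=\Lambda(x)\,dt$ and denote $d/d\tau$ by a prime. The plant becomes $x'=F(x,u,\theta)$. From now on, $(T,v)$ denotes the plan expressed in lifted time.

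For $q=(y,\theta)$, let $X(\cdot;q)$ solve $X'=F(X,r,\theta)$ with $X(0)=y$. By (3), it exists on $[0,1]$. Define $q^+\triangleq(X(1;q),\theta)$. If $Q$ is compact, increase $\Lambda$ until $q^+\in Q'$ for all $q\in Q$.

*2) Memory.* Let $\chi(s)\triangleq3s^2-2s^3$, write $\chi_s$ for its derivative, and let $L\triangleq2(n+N)+1$.

**Proposition III.3.** There is a continuous $\phi:[0,1]\to\mathbb R^{L\times n}$, vanishing at both ends, with the following property. If
$$\Phi(s,x)\triangleq\big(\chi_s(s)W(x),\ \phi(s)x\big),\qquad \mathcal M(q)\triangleq\int_0^1\Phi(s,X(s;q))\,ds,$$
then $\mathcal M$ is a homeomorphism of $\mathcal S\times P$ onto a closed subset of $\mathbb R^{1+L}$.

*Proof.* Appendix B gives $\phi$ for which the continuous map $\mathcal M$ is injective. By (3), its first component satisfies
$$|\mathcal M_0(q)-W(X(s;q))|\le1,\qquad 0\le s\le1.\tag{4}$$
Since $W$ is proper and $P$ is compact, $\mathcal M$ is proper. ∎

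The memory is a state $\eta\in\mathbb R^{1+L}$ with first component $\eta_0$. For $\eta=\mathcal M(q)$ with $q\in Q$, and for $s\in[0,1]$, define
$$\overline T(\eta)\triangleq T(q^+),\qquad \overline v(s,\eta)\triangleq v\big(s+T(q^+)\chi(s);\,q^+\big).\tag{5}$$
Let $\overline W(\eta)$ be one plus the maximum of $W$ along the planned trajectory from $q^+$ over $[0,T(q^+)+1]$. The input is zero during the last unit of time, so by (3) this trajectory is safe and ends with $W\le b+1$.

Also set $\overline T=0$ and $\overline v=0$ for $\eta_0\le3$, and set $\overline v=0$ for $s\in\{0,1\}$. These values agree with (5), by (4) and idleness on $\{W\le4\}$. All three functions are thus continuous on closed sets. Extend them to all $\eta$ by Tietze's theorem, keeping $\overline T\ge0$ and projecting $\overline v$ onto $U$.

*3) Clock.* Choose $\delta\in(0,1/4)$ such that the local closed loop started with $W+|\xi|\le\delta$ keeps $W+|\xi|<1/4$. Choose $T^*\ge1$ such that, started with $W\le b+2$ and $|\xi|\le2$, it satisfies $W+|\xi|\le\delta$ at lifted time $T^*$.

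The clock is a state $c\in\mathbb R$. Define the following functions, periodic in $c$ with period $T^*+4$.

| Phase | $c$ | $\overline u(c,\eta)$ | $\sigma(c,\eta)$ | $\lambda_1(c)$ |
|---|---|---|---|---|
| probing | $[0,1]$ | $r(c)$ | $1$ | $0$ |
| execution | $[1,2]$ | $\overline v(c-1,\eta)$ | $[1+\overline T(\eta)\chi_s(c-1)]^{-1}$ | $0$ |
| entry | $[2,3]$ | $0$ | $1$ | $c-2$ |
| local | $[3,T^*+3]$ | $0$ | $1$ | $1$ |
| exit | $[T^*+3,T^*+4]$ | $0$ | $1$ | $T^*+4-c$ |

Extend $\Phi(c,x)$ periodically, with value zero outside the probing phase. All these functions are continuous.

*4) Control law.* Define $\rho\triangleq W(x)+|\xi|+|\eta|$ and
$$\lambda\triangleq\max\{\lambda_1(c),\kappa(2-2\rho)\},\qquad \mu\triangleq\kappa(2-2\rho/\delta).$$
Let $E(\zeta)\triangleq-3(|\zeta|^{-1/2}+|\zeta|)\zeta$, with $E(0)=0$. Every solution of $\zeta'=E(\zeta)$ reaches zero within one time unit, because $\int_0^\infty(s^{1/2}+s^2)^{-1}ds\le3$. Choose
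$$u=(1-\lambda)\overline u(c,\eta)+\lambda\alpha_0(x,\xi),\tag{6}$$
$$\xi'=(1-\lambda)E(\xi)+\lambda\beta_0(x,\xi)/\Lambda(x),\tag{7}$$
$$\eta'=(1-\lambda)\Phi(c,x)+\lambda\big[(1-\mu)E(\eta)-\mu\eta\big],\tag{8}$$
$$c'=(1-\mu)(\sigma+a)-\mu c,\tag{9}$$
where
$$a\triangleq\kappa\big(W(x)-\overline W(\eta)\big)\max_{\vartheta\in P}\big(\nabla W(x)\cdot F(x,u,\vartheta)-1\big)_+.\tag{10}$$
These equations are continuous and do not involve the true $\theta$. In the original time, the right-hand sides of (7)–(9) are multiplied by $\Lambda(x)$. By (3), $a=0$ whenever $u\in U_0$.

**Remark 3.** The term $a$ protects the plant from a wrong memory. If $W$ exceeds the level that the stored plan predicts, the clock accelerates and ends the execution phase before $x$ can reach the boundary of $\mathcal S$.

### C. Stability Analysis

Solutions of (6)–(9) need not be unique, so the next three propositions concern all maximal closed-loop solutions. A solution is *captured* if $\rho\le\delta$ at some time.

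**Proposition III.4.** Every captured solution exists for all time and tends to the origin. The origin is stable, uniformly in $\theta$.

*Proof.* While $\rho<1/2$, we have $\lambda=1$. Then $(x,\xi)$ follows the local closed loop, and $|\eta|'\le-|\eta|$. By the choice of $\delta$, the inequality $\rho<1/2$ persists after capture, and $(x,\xi,\eta)\to0$.

Since $a=0$ and $\sigma\le1$, the clock grows at most linearly until $\rho\le\delta/2$ holds permanently. From then on, $c'=-c$. Near the origin, the closed loop is the local closed loop together with $\eta'=-\eta$ and $c'=-c$, which gives uniform stability. ∎

**Proposition III.5.** A solution that is never captured completes every successive phase, each in finite time and within a compact subset of the state space.

*Proof.* Here $\mu=0$, so $c'=\sigma+a>0$. Also, $|\xi|'\le1$ at all times.

Outside the execution phase, $u\in U_0$. Hence $c'=1$, $|W'|\le1$, and $|\eta|'\le|\Phi(c,x)|$, which proves the claim for those phases.

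During an execution phase, $|\eta|$ does not increase. Hence $\sigma\ge\sigma_0$ and $\overline W\le W_0$ for some constants $\sigma_0\in(0,1]$ and $W_0$. The phase lasts at most $1/\sigma_0$. Whenever $W\ge W_0+1$, (10) gives
$$W'\le1+a\le c'/\sigma_0.$$
The clock advances by at most one in this phase. Therefore $W$ exceeds the larger of its starting value and $W_0+1$ by at most $1/\sigma_0$. ∎

**Proposition III.6.** A solution that begins a probing phase with $\eta=0$ and $(x,\theta)=q\in Q$ is captured.

*Proof.* Suppose that it is not. Then $\mu=0$, and Proposition III.5 applies. Write $q=(y,\theta)$. During probing, $W$ changes by at most one. We first show that $W\le b+1$ at the end of the execution phase.

If $W(y)\le2$, then $W\le3$ during probing. Since $E$ points toward zero, (8) gives $|\eta_0|\le3$ throughout probing and execution. Thus $\overline T=0$ and $\overline v=0$. The execution phase lasts one time unit with $u\in U_0$, and it ends with $W\le4$.

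If $W(y)>2$, then $W>1$ and $\lambda=0$ during probing. Hence $x=X(\cdot;q)$, and the phase ends with $\eta=\mathcal M(q)$ and $\eta_0>1$. It follows that $\lambda=0$ and $\eta$ is constant during execution. As long as $W<\overline W(\eta)$, we have $a=0$, and the time elapsed in this phase is $s+\overline T(\eta)\chi(s)$, where $s=c-1$. By (5), the input is then the planned input for $q^+$. The planned trajectory has $W\le\overline W(\eta)-1$, so it is followed to its end, where $W\le b+1$.

In both cases, $\xi'=E(\xi)$ during probing and execution whenever $|\xi|>1$. Thus $|\xi|\le1$ when execution ends. By (3), the entry phase ends with $W\le b+2$ and $|\xi|\le2$. The local phase then ends with $W+|\xi|\le\delta$ and $\eta=0$. Hence $\rho\le\delta$, a contradiction. ∎

**Proposition III.7.** There is a local stabilizer for $P$, of order $k_0+2(n+N)+3$, whose basin contains $(y,0,\theta)$ for every $(y,\theta)\in Q$. If $Q=\mathcal S\times P$, it is a safe stabilizer. Near the origin it gives $u=\alpha_0$ and $\dot\xi=\beta_0$, and it is $C^\infty$ if $(\alpha_0,\beta_0)$ is.

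*Proof.* First consider (6)–(9). A solution with zero initial controller state and $(y,\theta)\in Q$ is captured, by Proposition III.6.

If $Q=\mathcal S\times P$, every solution is captured. Otherwise, by Proposition III.5, it would complete a full local phase, which sets $\eta$ to zero. It would then begin a probing phase with $\eta=0$, contradicting Proposition III.6.

Captured solutions converge and stay in compact sets, where $\Lambda$ is bounded. The same conclusions therefore hold in the original time.

It remains to regularize the controller. Take $V$ from Fact 1. Let $C$ be the whole basin if $Q=\mathcal S\times P$. Otherwise, let $C$ be a compact sublevel set of $V$ containing the required initial data. Away from the origin, the controller's values can be changed by a positive continuous tolerance, independent of $\theta$, while keeping $\dot V\le-V/2$ on $C$.

A smooth partition of unity gives a smooth approximation within this tolerance, with input values in the convex set $U$. Blend it with the original controller inside a small neighborhood of the origin, where the original controller is
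$$u=\alpha_0,\qquad \dot\xi=\beta_0,\qquad \dot\eta=-\Lambda\eta,\qquad \dot c=-\Lambda c.$$
The result has the stated regularity and satisfies $\dot V\le -V/2$ on $C$. Hence its basin contains $C$. ∎

**Theorem 1 (Separation).** Under Assumptions 1 and 2, the following are equivalent.

(i) $P$ has a safe stabilizer.

(ii) $P$ has a local stabilizer, and each $\theta\in P$ has a safe stabilizer of its own.

(iii) $P$ has a local stabilizer, and each $\theta\in P$ has a steering law.

Moreover, suppose that these conditions hold, and take any local stabilizer, of order $k_0$. Then the safe stabilizer can be chosen to have order $k_0+2(n+N)+3$, to reproduce that local stabilizer near the origin, and to be $C^\infty$ if that local stabilizer is.

*Proof.* Clearly (i) implies (ii), and Section II shows that (ii) implies (iii). If (iii) holds, Proposition III.2 gives a plan on $\mathcal S\times P$. Proposition III.7 then gives (i) and the additional properties. ∎

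**Corollary 1.** In addition to Assumptions 1 and 2, let $0\in\operatorname{int}U$ and let each $\partial_xf_j$ be continuous in $(x,\theta)$. Suppose that one linear controller stabilizes all the linearizations of (1) at the origin. If each plant has a safe stabilizer, then $P$ has a $C^\infty$ safe stabilizer.

*Proof.* The closed-loop Jacobians form a compact set of Hurwitz matrices, and the linearization errors are uniform in $\theta$. The linear controller, smoothly cut off, is therefore a local stabilizer. Apply Theorem 1. ∎

The hypothesis on the linearizations holds, in particular, when $\theta$ enters only higher-order terms and the common linearization is stabilizable.

## IV. Parameter-Dependent Feasible Sets

In many problems, not all of $\mathcal S$ is feasible, and the feasible part depends on $\theta$. Say that a controller *serves* $Q\subset\mathcal S\times P$ if it is a local stabilizer for $P$ whose basin contains $(y,0,\theta)$ for all $(y,\theta)\in Q$.

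**Theorem 2.** Let Assumptions 1 and 2 hold, and let $P$ have a local stabilizer. A compact $Q\subset\mathcal S\times P$ is served by some controller if and only if a neighborhood of $Q$ carries a plan.

*Proof.* Sufficiency is Proposition III.7. Conversely, by Fact 1, a controller serving $Q$ serves a compact neighborhood of $Q$, with uniform convergence. Truncating its closed-loop inputs at $T_0\kappa(|y|/\epsilon-1)$, with $\epsilon$ small and $T_0$ large, gives a plan. ∎

A plan is allowed to use the true parameter. Thus, given a local stabilizer, any compact task that can be solved continuously with knowledge of $\theta$ can be solved without that knowledge.

Now consider
$$\dot x=A_\theta x+B_\theta u.\tag{11}$$
Let $D_\theta$ be the set of states that a bounded $U$-valued input steers to $0$ in finite time within $\mathcal S$. Define $\mathcal D\triangleq\{(y,\theta):y\in D_\theta\}$.

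To make the negative result below as broad as possible, allow any continuous $(\alpha,\beta)$ on any open set $\mathcal O\subset\mathcal S\times\mathbb R^k$, with any initialization $\xi(0)=\xi_0(y)$. This includes time-varying controllers and controllers that are singular on a barrier. Call such a controller *lossless* if, for every $(y,\theta)\in\mathcal D$, the closed loop has a solution in $\mathcal O$ on $[0,\infty)$ with $x(0)=y$ and $x(t)\to0$.

**Theorem 3.** Let (11) satisfy Assumption 1, with $\mathcal S$ bounded and convex and $0\in\operatorname{int}U$. Let the pairs $(A_\theta,B_\theta)$ be distinct and controllable, and let $P$ have a local stabilizer.

(i) Every compact subset of $\mathcal D$ is served by some controller.

(ii) Suppose also that $U=\mathbb R^m$, that each $B_\theta$ has full column rank, and that $P$ is connected. Then a lossless controller exists if and only if $D_\theta$ is independent of $\theta$.

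*Proof.* Assumption 2 follows from controllability.

(i) Take a point of $\mathcal D$ and an input steering it to $0$. For nearby pairs, apply the same input, followed by the minimum-energy input that reaches $0$ in unit time. This respects both constraints and is continuous in the pair. In particular, $\mathcal D$ is open in $\mathcal S\times P$.

For $|y|<3\epsilon$, use the minimum-energy input alone, with $\epsilon$ so small that it is admissible and its trajectories stay in $\mathcal N$. Choose the other neighborhoods to avoid $\{|y|\le2\epsilon\}$. Extend all inputs by zero and combine them by a partition of unity. By linearity and convexity, the combined inputs steer safely to $0$. Choose a continuous duration exceeding those of the inputs being combined, and multiply it by $\kappa(|y|/\epsilon-1)$.

Truncating at this duration gives a plan on $\mathcal D$ whose trajectories stay in $D_\theta$. Theorem 2 now gives (i).

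(ii) If $D_\theta=D$ for all $\theta$, then $D$ is open and convex. Apply the preceding construction and Proposition III.7 with $D$ as the safe set.

Conversely, let a lossless controller be given, and fix $y$. The set $\{\theta:y\in D_\theta\}$ is open in $P$. Since $P$ is connected, it suffices to show that this set is closed. Let $\theta_j\to\theta$ with $y\in D_{\theta_j}$, and let $x_j$ and $u_j$ be the corresponding closed-loop trajectories and inputs.

All these solutions start at the same point of $\mathcal O$. Hence, on some interval $[0,t_1]$ with $t_1>0$, a subsequence converges uniformly to a closed-loop solution for $\theta$. Its plant trajectory $x$ lies in $\mathcal S$.

We claim that $x(t_1)\in\overline{D_\theta}$. Let $H_j\triangleq I+(B_\theta-B_{\theta_j})B_{\theta_j}^{+}$, where $+$ denotes the pseudoinverse. Then $H_j\to I$ and $H_jB_{\theta_j}=B_\theta$. Choose $G$ such that $A_\theta+B_\theta G$ is Hurwitz, and solve
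$$\dot e_j=(A_\theta+B_\theta G)e_j-(H_jA_{\theta_j}-A_\theta H_j)x_j,\qquad e_j(0)=0.$$
Then $z_j\triangleq H_jx_j+e_j$ is a trajectory of plant $\theta$ with input $u_j+Ge_j$, and $z_j(t)\to0$ as $t\to\infty$. Since $\mathcal S$ is bounded, $\sup_t|z_j-x_j|\to0$ as $j\to\infty$.

For $0<\gamma<1$, the set $\gamma\overline{\mathcal S}$ is a compact subset of $\mathcal S$. Hence $\gamma z_j$ stays in $\mathcal S$ for large $j$. Since $D_\theta$ contains a neighborhood of $0$, it follows that $\gamma z_j(t_1)\in D_\theta$. Letting $j\to\infty$ and then $\gamma\to1$ proves the claim.

By controllability, a small change of the input on $[0,t_1]$ moves $x(t_1)$ into $D_\theta$ and keeps the trajectory in $\mathcal S$. Hence $y\in D_\theta$. ∎

## V. Examples

### A. Second-Order Systems in a Box

Consider
$$\dot x_1=G_1(x_1,\theta)x_2,\qquad \dot x_2=h(x,\theta)+G_2(x,\theta)u,\tag{12}$$
with $x_1,x_2,u\in\mathbb R^m$ and constraints $|x_{1i}|<\overline x_{1i}$ and $|x_{2i}|<\overline x_{2i}$. Let the data be analytic in $x$, locally Lipschitz in $(x,\theta)$, and distinct for distinct $\theta$ in a compact $P$. Let $G_1$ and $G_2$ be nonsingular, and let $h$ vanish at the target $(x_{1\rm d},0)$, which lies in the box. The input fields and their brackets with the drift span the state space, so both assumptions hold after a translation.

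For known $\theta$, use the lifted function of [4],
$$V=\tfrac12|z_1-z_{1\rm d}|^2-\tfrac12\sum_i\log(1-x_{2i}^2/\overline x_{2i}^2),\qquad z_{1i}=\operatorname{artanh}(x_{1i}/\overline x_{1i}).$$
It is proper on the box. Choose $u$ so that
$$\dot x_2=-\operatorname{diag}(\overline x_{2i}^2-x_{2i}^2)\,(G_1^{\rm T}\nabla_{x_1}V+x_2).$$
Then $\dot V=-|x_2|^2$, and LaSalle's principle shows that this feedback is a safe stabilizer for $\{\theta\}$. By Theorem 1, *the family (12) can be stabilized on the whole box if and only if it can be stabilized locally.*

For instance, let $m=2$, $h=0$, $G_2=I$, and $x_{1\rm d}=0$. Let $G_1$ be the rotation through the angle $\theta|x_1|^2$, with $\theta$ in any compact interval. The uncertainty is unmatched and nonlinear, and the direction of motion near the walls can be completely unknown. The linearization does not depend on $\theta$, so Corollary 1 gives one smooth safe stabilizer.

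### B. The Scalar Systems of [4]

Take $m=1$, $G_1=g_1(x_1)$, $h=f_2(x)\Theta_1$, and $G_2=g_2(x)\Theta_2$ in (12), with $f_2(x_1,0)=0$. Under the hypotheses above, a safe stabilizer exists exactly when $\Theta_2$ has one sign on $P$.

Indeed, with one sign, a proportional-derivative law with large derivative gain is a local stabilizer. Conversely, the closed-loop equilibria are given by $x_2=0$, $\alpha=0$, $\beta=0$, independently of the parameters. Deforming $\Theta_1$ to zero shows that reversing the sign of $\Theta_2$ reverses the index of the target. An asymptotically stable equilibrium in $\mathbb R^\ell$ has index $(-1)^\ell$ [20], so both signs cannot occur. In particular, the local condition in Theorem 1 cannot be omitted.

The convergence statement in [4, Theorem 1] needs a restriction on the initial data. Use the notation of that paper, and take the DC motor with $\overline x_2=1$, $\psi=\tanh$, and $\Theta_1<0<\Theta_2$. Every point with $z_2=\hat p_2=0$ is a closed-loop equilibrium. At such a point with $e_1\ne0$, the linearization in $(z_2,\hat p_2)$ is
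$$\begin{bmatrix}\Theta_1&-\Theta_2\Phi(\zeta_1)e_1\\ \gamma\Phi(\zeta_1)e_1&0\end{bmatrix},$$
which is Hurwitz. The stable manifold therefore contains initial data with $\hat p_2(0)>0$ that converge to the wrong position. A safe stabilizer has no such equilibria.

### C. A Third-Order System

Let $\dot x_1=x_2$, $\dot x_2=\theta x_3$, $\dot x_3=u$, with $\mathcal S=(-1,1)^3$ and $\theta\in[1,2]$. The law $u=-x_1-2x_2-2x_3$ is a local stabilizer, by the Routh criterion. Computing the stopping distance gives
$$D_\theta=\Big\{x\in\mathcal S:\ \big|x_1+x_2|x_2|/(2\theta)\big|<1\Big\}.$$
By Theorem 3, every compact set of feasible pairs is served by one controller, but no continuous controller is lossless. If $\theta$ multiplies $u$ instead of $x_3$, the same law is a local stabilizer and $D_\theta$ is constant, so a lossless controller exists.

## VI. Conclusions

Under Assumptions 1 and 2, safe adaptive stabilization on an entire safe set is equivalent to safe stabilization of each known plant together with local stabilization of the family. For the linear systems of Theorem 3(ii), a parameter-dependent feasible set can be approached arbitrarily closely, but no continuous controller attains it.

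These are existence results. The construction uses extension and genericity arguments and gives no bounds on the gains. Unbounded parameter sets, which [4] allows, are not covered, and neither are parameter-dependent equilibrium inputs or output feedback.

## Appendix A. The Probing Signal

Let $e_1,e_2,\dots$ run cyclically through the standard basis of $\mathbb R^m$. Define
$$R(s)\triangleq\sum_{l\ge1}\frac{\sin((l!)^2s)}{l!}\,e_l,\qquad r(s)\triangleq\sin(\pi s)\big(u^*+\varepsilon R(s)\big),$$
where $u^*\in\operatorname{int}U$ and $\varepsilon>0$ is so small that $u^*+\varepsilon R$ takes values in $U$. This appendix shows that $q\mapsto X(\cdot;q)$ is injective.

First, for $s_0\in(0,1)$ and $\omega\in\mathbb R^m\setminus\{0\}$,
$$\limsup_{s\to s_0}\frac{|\omega^{\rm T}(r(s)-r(s_0))|}{|s-s_0|}=\infty.\tag{13}$$
It suffices to prove this for $R$. Take a large $l$ with $|\omega^{\rm T}e_l|=\max_j|\omega_j|$. Within distance $2\pi/(l!)^2$ of $s_0$, there is a point where the $l$th sine differs from its value at $s_0$ by at least one. At that point, the later terms contribute $o(1/l!)$ to the increment. The earlier terms contribute at most $2\pi|\omega|(l!)^{-2}\sum_{i<l}i!=o(1/l!)$. The difference quotient is therefore at least a positive constant times $l!$, which proves (13).

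Fix $q=(y,\theta)$, write $X=X(\cdot;q)$, and let $\mathcal I$ be the set of smooth functions on $\mathcal S$ that vanish along $X$. Suppose that smooth functions $h_j$ satisfy
$$h_0(X(s))+\sum_{j=1}^mh_j(X(s))\,r_j(s)=0,\qquad 0<s<1.\tag{14}$$
Since $X$ is Lipschitz, $\sum_{j\ge1}h_j(X(s_0))(r_j(s)-r_j(s_0))=O(|s-s_0|)$. By (13), $h_1,\dots,h_m\in\mathcal I$, and hence $h_0\in\mathcal I$.

For $h\in\mathcal I$, differentiating $h(X(s))=0$ and multiplying by $\Lambda$ gives an identity of the form (14). Thus $\mathcal I$ is closed under Lie differentiation along each $f_j(\cdot,\theta)$, and hence along their brackets. By Assumption 2, these fields contain a local frame at $X(1/2)$. Every element of $\mathcal I$ therefore has zero Taylor series there, and every analytic element vanishes on the connected set $\mathcal S$.

Now let $X(\cdot;q')=X$, where $q'=(y',\theta')$. Then $y'=y$. Subtracting the two differential equations gives (14) for the components of $f_j(\cdot,\theta)-f_j(\cdot,\theta')$. These are analytic, so they vanish identically, and $\theta'=\theta$.

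## Appendix B. Choice of the Weights

For $q\ne q'$, let $\Delta\triangleq X(\cdot;q)-X(\cdot;q')$. It is nonzero by Appendix A. By Gronwall's inequality, it is locally Lipschitz in $(q,q')$ in the uniform norm.

The set of distinct pairs is therefore a countable union of compact sets $Z$ with the following property: for some continuous $\psi:[0,1]\to\mathbb R^n$ vanishing at both ends, $\int_0^1\psi^{\rm T}\Delta\,ds\ne0$ throughout $Z$.

Consider the Banach space of continuous $\phi:[0,1]\to\mathbb R^{L\times n}$ vanishing at both ends. The set of $\phi$ for which $\int_0^1\phi\Delta\,ds\ne0$ throughout $Z$ is open. It is also dense. Indeed, for $p\in\mathbb R^L$, the weight $\phi+p\psi^{\rm T}$ fails to have this property only if
$$p=-\frac{\int_0^1\phi\Delta\,ds}{\int_0^1\psi^{\rm T}\Delta\,ds}$$
at some point of $Z$. The right-hand side is a Lipschitz map from a compact subset of $\mathbb R^{2(n+N)}$. Since $L>2(n+N)$, its image has measure zero in $\mathbb R^L$.

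By Baire's theorem, one $\phi$ works for all the sets $Z$. For this $\phi$, the map $\mathcal M$ is injective.
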